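# ON THE CONVEXITY OF MINTY SETS IN VECTOR VARIATIONAL INEQUALITIES. AFFINE RIGIDITY UNDER A RANK CONDITION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The scalarization of a Minty Vector Variational Inequality, with operator $F$ and ordering cone $C\subset\mathbb R^\ell$, uses the sets $\{x: F(x)(y-x)\in C\}$. They are convex when $F$ is affine and monotone but, contrary to a published statement, monotonicity alone is not enough. We prove a converse. Let $F$ be continuous, let its values at three points have together rank $3\ell$, and let $F$ have rank $\ell$ on the segment joining two of these points. If the above sets are convex for every $y\in\mathbb R^n$, then, outside a proper algebraic set, $F$ is an affine monotone operator multiplied by a point-dependent automorphism of $C$. Neither differentiability nor monotonicity of $F$ is assumed, and $C$ need not be polyhedral. Already for the Pareto cone, $3\ell$ cannot be replaced by $3\ell-1$. Consequences are drawn for strongly monotone inequalities, scalar inequalities and Vector Optimization.

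**KEY WORDS.** Vector variational inequality, Minty inequality, scalarization, level set, monotone operator, pseudoaffine map, projective geometry.

AMS Classification: 49J, 90C, 47H, 52A

## 1. INTRODUCTION

Vector Variational Inequalities (for short, VVI) were introduced in [6], and their Minty form in [7]. In Sect. 10 of [8], Giannessi, Mastroeni and Pellegrini reduce the Minty VVI on a set $K$ to a scalar problem with one fixed weight. Its feasible region is the intersection of $K$ with
$$\{x: F(x)(y-x)\in C\},$$
which will be called the *Minty set* of $y$. Proposition 19 of [8] asserts that the Minty sets of a monotone operator are convex. This is true for affine operators, but false in general (Example 1). It is then natural to ask *which operators have convex Minty sets*, so that the feasible region is convex whatever the convex set $K$ may be.

We show that, for continuous operators which fulfil a rank condition, they are essentially only the affine ones. Outside a proper algebraic set we must have $F(x)=T(x)A(x)$, where $A$ is affine and monotone and $T(x)$ is a linear automorphism of $C$. Such a factor cannot be avoided, since it does not affect the Minty sets. The rank condition is generic when the number $n$ of variables is at least three times the number $\ell$ of criteria.

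The closest results known to us concern $\ell=1$. Bianchi, Hadjisavvas and Schaible [2] proved, by means of projective geometry, that if both $F$ and $-F$ are pseudomonotone on $\mathbb R^n$, then $F$ is a pointwise positive multiple of an affine map with skew-symmetric matrix. In their case each Minty set is a halfspace or the whole space. When $F$ is the gradient of the square of a smooth norm, convexity of the Minty sets makes the shadow boundaries of the unit ball flat, and our conclusion corresponds to Blaschke's characterization of ellipsoids [3]. It is also known that a maximal monotone operator with convex graph is affine [1,9]. Here the shape of the Minty sets is not prescribed, no potential or homogeneity is required, and $\ell$ and $C$ are arbitrary.

The net of dyadic points in Lemma 3 is the classical device of Möbius for the fundamental theorem of projective geometry; see [10] for a local form of that theorem and [5] for a form over rings. The remaining work consists in deriving the incidence properties from convexity, in passing from planes to the whole space, and in recovering the cone.

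Sect. 2 contains the definitions and the basic lemma. Sect. 3 studies plane sections, and Sect. 4 proves the main theorem. Sect. 5 applies it to VVI and to Vector Optimization Problems (for short, VOP). The assumptions are tested by examples in Sect. 6.

## 2. MINTY SETS AND AFFINE OPERATORS

Throughout the paper, $C\subset\mathbb R^\ell$ is a closed, convex and pointed cone with nonempty interior, $X\subseteq\mathbb R^n$ is nonempty, open and convex, and $F:X\to\mathbb R^{\ell\times n}$ is *continuous*. $\operatorname{Aut}C$ is the group of the invertible matrices $T$ with $TC=C$.

Given $K\subseteq X$, the Stampacchia and Minty VVI ask for $y\in K$ such that, respectively,
$$F(y)(y-x)\notin C\setminus\{0\},\quad\forall x\in K,\tag{2.1}$$
$$F(x)(y-x)\notin C\setminus\{0\},\quad\forall x\in K.\tag{2.2}$$
As in [8], $F$ is called a *$C$-operator* iff $[F(x)-F(x')](x-x')\in C$ for all $x,x'$. This is the meaning of "monotone" above. For $y\in\mathbb R^n$ and $x\in X$ we set
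$$M_F(y):=\{x\in X:F(x)(y-x)\in C\},\qquad D_F(x):=\{d\in\mathbb R^n:F(x)d\in C\},$$
and we denote by $R_F(x)$ the row space of $F(x)$. The subscript $F$ will usually be dropped. At $X=\mathbb R^n$, $M(y)$ is the set $\Sigma^\square(y)$ of [8]. Since $C$ is pointed,
$$D(x)\cap(-D(x))=\ker F(x)=R(x)^\perp.\tag{2.3}$$

**Example 1.** Take $\ell=1$, $C=\mathbb R_+$, $X=\mathbb R^2$ and $F(x)=(x_1^3,1)$, which is the gradient of a convex function. For $y=(4,0)$ we get $M(y)=\{x:x_2\le x_1^3(4-x_1)\}$. This set contains $(0,0)$ and $(2,16)$, but not $(1,8)$. Hence Proposition 19 of [8] fails. The last step of its proof passes from $F(y)(y-x)\in C$ to $F(x)(y-x)\in C$, whereas monotonicity gives only the opposite implication.

An affine map $A:\mathbb R^n\to\mathbb R^{\ell\times n}$ will be written $A(x+h)=A(x)+A'[h]$. It is a $C$-operator iff $A'[h]h\in C$ for every $h$.

**Proposition 1.** Let $A$ be an affine $C$-operator, and let $F(x)=T(x)A(x)$ with $T(x)\in\operatorname{Aut}C$ for every $x\in X$. Then all the sets $M(y)$ are convex.

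**Proof.** We have $M(y)=\{x\in X:\psi(x)\in C\}$, where $\psi(x):=A(x)(y-x)$. For $t\in[0,1]$,
$$\psi(x+th)=(1-t)\psi(x)+t\psi(x+h)+t(1-t)A'[h]h.\qquad\square$$

The points $x_1,\dots,x_k$ will be called *independent* (for $F$) iff
$$\dim\,(R(x_1)+\dots+R(x_k))=k\ell.$$
By continuity, independence is preserved under small displacements of the points.

**Condition 1.** There exist three independent points $a,b,u\in X$ such that $F$ has rank $\ell$ on the segment $[a,b]$.

This holds, for instance, if $F$ is differentiable at one point $x$ and, for some $h,k$, the $3\ell$ rows of $F(x)$, $F'(x)h$, $F'(x)k$ are linearly independent.

A matrix function will be called *faithful* on a plane set $P$ iff its row spaces satisfy
$$\dim\,(R(w_1)+R(w_2)+R(w_3))=\ell\,(1+\dim\operatorname{aff}\{w_1,w_2,w_3\}),\quad\forall w_1,w_2,w_3\in P.\tag{2.4}$$
If three points are independent for an affine map $A$, then they are not collinear, and $A$ is faithful on their plane. Indeed, the stack of the matrices $A(w_i)$ is obtained from the stack at the given points through multiplication by $\Lambda\otimes I_\ell$, where $\Lambda$ is the matrix of the barycentric coordinates of the $w_i$. Moreover, dependence for $A$ is expressed by polynomial equations. Hence, if $A$ has one independent triple, then such triples form an open dense set.

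**Proposition 2.** If $n\ge3\ell$, then Condition 1 holds on an open dense subset of the continuous $C$-operators on $X$, with respect to uniform convergence on compact sets.

**Proof.** Openness is clear. Let $c_1,\dots,c_\ell\in C$ be a basis of $\mathbb R^\ell$, and let $x^1,\dots,x^\ell$ be disjoint blocks of three coordinates of $x$. The Jacobian $A$ of $\sum_i\|x^i\|^2c_i$ is an affine $C$-operator. The three points whose blocks all equal the $j$-th unit vector, $j=1,2,3$, are independent for $A$. Hence $A$ has an independent triple $a,b,u$ in $X$.

Choose $b_k\in\,]a,b]$ with $b_k\to a$, and let $F$ be any continuous $C$-operator. For each $k$, the triple $a,b_k,u$ is independent for $F+\varepsilon A$ with finitely many exceptions of $\varepsilon$, because a suitable minor is a nonzero polynomial in $\varepsilon$. If $\varepsilon>0$ avoids all these exceptions, then $F+\varepsilon A$ has rank $\ell$ near $a$, and it fulfils Condition 1 with $a,b_k,u$ for $k$ large. $\square$

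From now on, until the end of Sect. 4, we assume that
$$M(y)\ \text{ is convex},\quad\forall y\in\mathbb R^n.\tag{2.5}$$

**Lemma 1.** Let $x,x'\in X$ satisfy $R(x)\cap R(x')=\{0\}$, and let $z\in[x,x']$. Then
$$D(x)\cap D(x')\subseteq D(z),\qquad R(z)\subseteq R(x)+R(x').$$

**Proof.** We have $\ker F(x)+\ker F(x')=\mathbb R^n$. Hence there exists $y_0$ with $F(x)(y_0-x)=F(x')(y_0-x')=0$. If $d\in D(x)\cap D(x')$ and $t>0$, then $x,x'\in M(y_0+td)$, and (2.5) gives
$$F(z)(y_0+td-z)\in C.$$
Dividing by $t$ and letting $t\to+\infty$, we find $d\in D(z)$. The second inclusion follows by applying the first one to $d$ and $-d$, and using (2.3). $\square$

## 3. PLANE SECTIONS

Lemma 1 does not exclude that many points have the same row space. The next lemma rules out such a collapse.

**Lemma 2.** Let $W,U\subseteq X$ be open convex sets such that every pair in $W\times U$ is independent. Let $\Pi$ be a plane which contains an independent triple with two points in $W$ and one in $U$. Then $F$ is faithful on $W\cap\Pi$.

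**Proof.** In this proof $W$ and $U$ stand for their traces on $\Pi$, and topological terms refer to $\Pi$. The two sets are disjoint. A line which meets both will be called a *transversal*. Let $V$ be the sum of the spaces $R(x)$, $x\in W\cup U$, so that $\dim V\ge3\ell$.

(a) If $L$ is a transversal, then $V_L:=R(w)+R(u)$ does not depend on the choice of $w\in L\cap W$ and $u\in L\cap U$. Indeed, given two choices, let $w^*\in W$ and $u^*\in U$ be the outermost of the four points. By Lemma 1 both sums are contained in $R(w^*)+R(u^*)$, and all three spaces have dimension $2\ell$.

(b) We claim that
$$V_L+V_{L'}=V\quad\text{for any two distinct transversals }L,L'.\tag{3.1}$$
Let $d$ be orthogonal to $V_L+V_{L'}$, and set $Z:=\{x\in W\cup U:F(x)d=0\}$. Then $Z$ contains the traces of $L$ and $L'$ on $W\cup U$. By (a), it contains the trace of every line joining a point of $Z\cap W$ to a point of $Z\cap U$.

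Choose a point of $L'\cap W$ outside $L$. The lines which join it to the open interval $L\cap U$ cover a neighbourhood of that interval. Hence $Z\cap U$ has an interior point $u_1$.

Now let $w$ be any point of $Z\cap W$. Choose $w'\in W\setminus\{w\}$ on the line $wu_1$, so that $w'\in Z$. If $w''$ is close to $w$, then the line $w'w''$ passes close to $u_1$ and meets $Z\cap U$; therefore $w''\in Z$. Thus $Z\cap W$ is open. Being nonempty and closed in $W$, it equals $W$. By exchanging the roles of $W$ and $U$ we get $U\subseteq Z$. Hence $d\perp V$, which proves (3.1).

(c) Let $w,w'\in W$ be distinct, and take $u\in U$ outside their line. By (3.1),
$$R(w)+R(w')+R(u)=V.$$
It follows that $\dim V=3\ell$ and that $w,w'$ are independent. Lemma 1 now gives (2.4) for collinear points.

Finally, let $w_1,w_2,w_3\in W$ be not collinear, and set $V':=\sum_iR(w_i)$. Two applications of Lemma 1 show that $R(w)\subseteq V'$ for every $w$ in their triangle. A transversal $L$ through the interior of the triangle contains two of its points, whose row spaces span $V_L$. Hence $V_L\subseteq V'$. There is more than one such transversal, so that $V'=V$ by (3.1). $\square$

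An affine matrix function $B$ will be called a *model* of $F$ on a convex set $P$ iff $R_B(x)=R(x)$ for every $x\in P$.

**Lemma 3.** If $F$ is faithful on a closed nondegenerate triangle, then it has a model on that triangle.

**Proof.** Let $p_0,p_1,p_2$ be the vertices and $g$ the centroid. The collinear case of (2.4), applied to a side and to a median, gives
$$F(g)=\sum_iS_iF(p_i)$$
for suitable square matrices $S_i$. Each $S_i$ is invertible, since $g$ and the other two vertices are independent. Let $B$ be the affine function with $B(p_i)=S_iF(p_i)$; it is faithful on the triangle. Let $E$ be the set of the points of the triangle where $R_B=R$. Since $F$ and $B$ are continuous and have rank $\ell$, the set $E$ is closed. It contains $p_0,p_1,p_2,g$.

Suppose that two distinct lines $x_1x_2$ and $x_3x_4$, with all $x_j\in E$, meet at a point $x$ of the triangle. By (2.4),
$$R(x)=(R(x_1)+R(x_2))\cap(R(x_3)+R(x_4)),$$
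because the right-hand side contains $R(x)$ and has dimension at most $\ell$. The same formula holds for $B$. Hence $x\in E$. In particular, $E$ contains the midpoints of the sides.

Now consider any subtriangle whose vertices $v_i$ and opposite midpoints $m_i$ lie in $E$. For $\{i,j,k\}=\{0,1,2\}$, the midpoint $q_i$ of $[m_j,m_k]$ lies on the median $v_im_i$, and hence belongs to $E$. The three lines $q_jq_k$ cut the sides at their six quarter points, which therefore belong to $E$. Thus each of the four triangles of half size has its vertices and midpoints in $E$. By induction $E$ is dense, and so it is the whole triangle. $\square$

**Lemma 4.** Let $x,x'$ be independent. Two models of $F$ on $[x,x']$ which agree at one endpoint are equal.

**Proof.** Let $B,\tilde B$ be the models, with $\tilde B(x)=B(x)$ and $\tilde B(x')=SB(x')$. At the midpoint we get, for some matrix $S'$,
$$B(x)+SB(x')=S'(B(x)+B(x')).$$
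Independence gives $I_\ell=S'=S$. $\square$

## 4. RIGIDITY

First, the plane models are assembled into one model on an open set.

**Proposition 3.** Under Condition 1 and (2.5), there exist an affine map $A:\mathbb R^n\to\mathbb R^{\ell\times n}$ and a nonempty open convex set $O\subseteq X$, such that $A$ is a model of $F$ on $O$ and has an independent triple.

**Proof.** By Lemma 1, the points $a,b,u$ are not collinear; let $\Pi_0$ be their plane. If $w\in[a,b]$, then $R(w)$ is an $\ell$-dimensional subspace of $R(a)+R(b)$, so that $w,u$ are independent. By compactness, there are open convex sets $W\supseteq[a,b]$ and $U\ni u$ in $X$ such that every pair in $W\times U$ is independent.

Fix noncollinear points $p_0,p_1,p_2\in W\cap\Pi_0$. If $x$ is close to $p_0$ and $x'$ to $p_1$, then the plane through $x,x',p_2$ contains a triple close to $a,b,u$, and Lemma 2 applies to it. By Lemma 3, there are disjoint open balls $U_0,U_1\subseteq W$, centred at $p_0,p_1$, such that $F$ has a model $B_{x,x'}$ on the triangle $xx'p_2$ for all $x\in U_0$ and $x'\in U_1$. Multiplying by a constant invertible matrix, we may assume that $B_{x,x'}(p_2)=F(p_2)$.

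By Lemma 4 on $[x,p_2]$, the matrix
$$A(x):=B_{x,x'}(x),\qquad x\in U_0,$$
does not depend on $x'$. Likewise, $B_{x,x'}(x')$ does not depend on $x$. If $z\in[x,x']\cap U_0$, then $B_{x,x'}$ and $B_{z,x'}$ are models on $[z,x']$ which agree at $x'$. Hence $A(z)=B_{x,x'}(z)$, and $A$ is affine on $[x,x']\cap U_0$.

Consequently, near $p_0$, the function $A$ is affine along every line whose direction belongs to a fixed neighbourhood $\mathcal V$ of $p_1-p_0$. Take coordinates with respect to a basis contained in $\mathcal V$. On a small open coordinate box $O\ni p_0$, $A$ is affine in each variable separately, and hence is a polynomial. Its second differential is a quadratic map which vanishes on $\mathcal V$, and so is zero. Therefore $A$ is affine on $O$, and we extend it affinely to $\mathbb R^n$. By Lemma 2, any three noncollinear points of $O\cap\Pi_0$ are independent. $\square$

Let $G\subseteq\mathbb R^n$ be the set of the points which belong to some triple independent for $A$. From Sect. 2 we draw the following facts.

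- (G1) The complement of $G$ is a proper algebraic set. In particular, a line which meets $G$ has only finitely many points outside $G$.
- (G2) For $x\in G$, the pairs $(p,p')$ such that $x,p,p'$ are independent for $A$ form an open dense set.
- (G3) The plane of a triple independent for $A$ lies in $G$, and $A$ is faithful on it.

By (G2), any two points of $G$ can be completed by the same pair. Hence, by (G3), $G$ is connected.

**Theorem 1.** Let $F$ be continuous and fulfil Condition 1, and let $M(y)$ be convex for every $y\in\mathbb R^n$. Then there exists an affine $C$-operator $A$, having an independent triple, with the following properties.

(i) $F$ and $A$ have rank $\ell$ at the same points of $X$, and these include all the points outside a proper algebraic set. At such points
$$F(x)=T(x)A(x),\qquad T(x)\in\operatorname{Aut}C,\tag{4.1}$$
with $T$ continuous.

(ii) $D_F(x)=D_A(x)$ at every $x\in X$ where one of the two cones has nonempty interior.

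**Proof.** Let $A$ and $O$ be given by Proposition 3.

*Step 1: $R=R_A$ on $G\cap X$.* Fix $x\in G\cap X$. Choose $p,p'\in O$ such that $x,p,p'$ are independent for $A$, and choose $x_0\in O\,\cap\,]p,x]$. For every $w\in[x_0,x]$, the triple $w,p,p'$ is independent for $A$. We claim that, for such $w$,
$$R(w)\cap R(p)=R(w)\cap R(p')=\{0\}\quad\Longrightarrow\quad R(w)=R_A(w).\tag{4.2}$$
Take $z\in O\,\cap\,]p,w[$. By Lemma 1, $R_A(z)=R(z)\subseteq R(p)+R(w)$. Since $A$ is affine and $R(p)=R_A(p)$, this gives
$$R_A(p)+R_A(w)\subseteq R_A(p)+R(w).$$
The left-hand side has dimension $2\ell$. Hence equality holds, and $\dim R(w)=\ell$. The same argument applies to $p'$, so that
$$R(w)\subseteq(R_A(p)+R_A(w))\cap(R_A(p')+R_A(w))=R_A(w).$$
This proves (4.2).

The set $J:=\{w\in[x_0,x]:R(w)=R_A(w)\}$ contains $x_0$. It is open in the segment by (4.2), since the independence for $F$ of $w,p$ and of $w,p'$ persists near any point of $J$. If $w$ is a limit of points of $J$, then $R(w)\subseteq R_A(w)$, because $F$ is continuous and $A$ has rank $\ell$ on the segment. Thus (4.2) applies again, and $w\in J$. It follows that $J$ is the whole segment, and $x\in J$.

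*Step 2: the cone.* On $G\cap X$ we can now write $F=TA$ with $T$ invertible. Set $\Gamma(x):=T(x)^{-1}C$, so that $D(x)=\{d:A(x)d\in\Gamma(x)\}$.

Let $x,z\in X$ be two points of a triple independent for $A$. Choose $x'\in X$ such that $z=(1-t)x+tx'$ with $0<t<1$. By (G3), $x'\in G$ and $x,x'$ are independent. Given $c\in\Gamma(x)$, we can therefore solve
$$A(x)d=c,\qquad A(x')d=0.$$
Lemma 1 gives $(1-t)c=A(z)d\in\Gamma(z)$. Hence $\Gamma(x)\subseteq\Gamma(z)$, and by symmetry the two cones are equal.

Any two points of $G\cap X$ can be completed by the same pair of points of $X$. Hence $\Gamma$ is constant on $G\cap X$. Fix $p\in G\cap X$ and replace $A$ with $T(p)A$, which does not change $G$. Then (4.1) holds on $G\cap X$.

*Step 3: monotonicity.* Let $x+h,\,x-h\in X$ be two points of a triple independent for $A$. There exists $y$ with
$$A(x+h)(y-x-h)=0,\qquad A(x-h)(y-x+h)=0.$$
Then $x\pm h\in M(y)$, and so $x\in M(y)$. Since $x\in G$, this means that $A(x)(y-x)\in C$. The sum of the two equations gives $A(x)(y-x)=A'[h]h$. The pairs considered are dense in $X\times X$. By closedness and homogeneity, $A'[h]h\in C$ for every $h$.

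*Step 4: the remaining points.* Let $x\in X$, and let $d$ be such that $x+d\in G$. By (G1), $x+td\in G$ for all small $t>0$.

Suppose that $F(x)d\in C$, and take $s>0$ with $y:=x+sd\in X$. Both $x$ and $y$ belong to $M(y)$, so that $F(x+td)d\in C$ for $0<t<s$. Hence $A(x+td)d\in C$ for small $t>0$, and in the limit $A(x)d\in C$.

Conversely, suppose that $A(x)d\in C$. By Step 3, $A(x+td)d\in C$ for $t>0$. Hence $F(x+td)d\in C$ for small $t>0$, and $F(x)d\in C$.

Thus the closed convex cones $D_F(x)$ and $D_A(x)$ have the same trace on an open dense set. If one of them has interior points, then so has the other, and both are the closure of that trace. This proves (ii).

If $F(x)$ or $A(x)$ has rank $\ell$, then (ii) applies, and $\ker F(x)=\ker A(x)$ by (2.3). Hence both matrices have rank $\ell$, and $F(x)=T(x)A(x)$, where $T=FA^\top(AA^\top)^{-1}$ is continuous and invertible. Finally,
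$$T(x)C=T(x)A(x)D_A(x)=F(x)D_F(x)=C.\qquad\square$$

**Remark 1.** In VVI with a variable ordering [4], $C$ is replaced by closed, convex and pointed cones $C(x)$. Lemmas 1–4, Proposition 3 and Steps 1–2 do not use the constancy of the cone. Hence, under Condition 1, convexity of all the sets $\{x\in X:F(x)(y-x)\in C(x)\}$ forces $T(x)^{-1}C(x)$ to be constant on $G\cap X$. In particular, the cones $C(x)$, $x\in G\cap X$, must all be linearly isomorphic.

## 5. CONSEQUENCES FOR VVI AND VOP

We say that $F$ is *strongly monotone* iff, for some $c\in\operatorname{int}C$,
$$[F(x)-F(x')](x-x')\in\|x-x'\|^2c+C,\quad\forall x,x'.$$
In this case the exceptional set of Theorem 1 has no effect on the inequalities.

**Corollary 1.** Let $F$ be continuous and strongly monotone on $X=\mathbb R^n$, and fulfil Condition 1. Its Minty sets are all convex iff they coincide with those of an affine $C$-operator $A$. In that case, for every $K$, the solutions of (2.1) and those of (2.2) do not change when $F$ is replaced by $A$.

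**Proof.** Sufficiency follows from Proposition 1. For necessity, take $A$ from Theorem 1, and let $d\ne0$ and $p\in G$. For large $t$ we have $p\pm td\in G$ and $F(p\pm td)d\in\pm\operatorname{int}C$. By (4.1) the same relations hold for $A$, and by subtraction $A'[d]d\in\operatorname{int}C$.

Now let $x$ be arbitrary and $d\in D_F(x)\setminus\{0\}$. For $t>0$ we have $F(x+td)d\in\operatorname{int}C$. Hence Theorem 1(ii) gives $d\in D_A(x+td)$, and in the limit $d\in D_A(x)$. The same argument works with $F$ and $A$ exchanged. Thus $D_F=D_A$ everywhere, which is equivalent to the equality of the Minty sets.

The last assertion holds because $F(x)d\in C\setminus\{0\}$ iff $d\in D(x)$ and $-d\notin D(x)$. $\square$

For scalar inequalities on the whole space, Condition 1 takes a simpler form.

**Corollary 2.** Let $\ell=1$, $C=\mathbb R_+$ and $X=\mathbb R^n$. Let $F$ be continuous, and let its values span a space of dimension at least $3$. The Minty sets are all convex iff $F=\rho A$, where $\rho$ is a positive function and $A$ is affine and monotone.

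**Proof.** Only necessity needs a proof. The set $Z:=F^{-1}(0)=\bigcap_yM(y)$ is closed and convex. Its complement is a union of open halfspaces. Since no three halfspaces are pairwise disjoint, this complement has at most two components.

If the line $R(x)$ were locally constant outside $Z$, the values of $F$ would span at most a plane. Hence some ball disjoint from $Z$ contains two independent points, and by assumption a third one can be added. Condition 1 holds, and Theorem 1(i) applies. At the common zeros of $F$ and $A$ we set $\rho=1$. $\square$

The next two corollaries identify $A$ more precisely. They share the following observation.

**Lemma 5.** Let $p_0,p_1,p_2$ be independent for $A$, and set $N_j:=\ker A(p_j)$. A bilinear map on $\mathbb R^n\times\mathbb R^n$ which vanishes on each $N_j\times N_j$ is zero.

**Proof.** The map $d\mapsto(A(p_0)d,A(p_1)d,A(p_2)d)$ is onto. Hence $\mathbb R^n$ is the sum of $N_1\cap N_2$, $N_0\cap N_2$ and $N_0\cap N_1$. Any two of these subspaces lie in a common $N_j$. $\square$

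Consider now a VOP with objective $f$, whose associated VVI have the Jacobian $f'$ as operator. A map $q$ is a *$C$-function* iff $(1-t)q(x)+tq(x')-q((1-t)x+tx')\in C$ for all $x,x'$ and $t\in[0,1]$.

**Corollary 3.** Let $f:X\to\mathbb R^\ell$ be continuously differentiable, and let $F=f'$ fulfil Condition 1 and (2.5). Then there exists a quadratic $C$-function $q$ such that, near every point where $f'$ has rank $\ell$,
$$f=\phi\circ q,\qquad\phi'\in\operatorname{Aut}C.$$
If $X=\mathbb R^n$ and $C=\mathbb R^\ell_+$, then, globally, $f_i=\phi_i\circ q_i$ for every $i$, with $q_i$ convex quadratic and $\phi_i$ strictly increasing.

**Proof.** Take $A$ from Theorem 1. Near $p\in G\cap X$, let $\xi,\eta$ be smooth vector fields with values in $\ker A(x)$; their values at $p$ can be prescribed freely in $\ker A(p)$. By (4.1), $f$ is invariant under their flows, and hence under the commutator of the flows. Therefore $f'(p)$, and with it $A(p)$, annihilates the bracket $\eta'\xi-\xi'\eta$.

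By differentiating $A\xi=A\eta=0$, we see that this means $A'[\xi]\eta=A'[\eta]\xi$ at $p$. By Lemma 5, $A'[h]k$ is symmetric in $h,k$. Thus $A=q'$ with $q$ quadratic, and $q$ is a $C$-function since $A'[h]h\in C$. Where the rank is $\ell$, $q$ is a submersion and $f'=Tq'$. This gives the local factorization.

The automorphisms of $\mathbb R^\ell_+$ are the products of a permutation matrix and a positive diagonal matrix. Since $G$ is connected, in the second case we can renumber the $q_i$ so that $T$ is diagonal on $G$. Then $\nabla f_i=t_i\nabla q_i$ wherever $\nabla q_i\ne0$, with $t_i\ge0$, and $t_i>0$ on a dense set.

Since $A$ has an independent triple, the Hessian of $q_i$ has rank at least $2$. Hence every nonminimal level set of $q_i$ is a connected hypersurface, and $f_i$ is constant on it. By continuity, $f_i$ is also constant on the set of minimum points of $q_i$, if any. Thus $f_i=\phi_i\circ q_i$, and the sign of $t_i$ shows that $\phi_i$ is strictly increasing. $\square$

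The scalarization of (2.1) in [8] uses the convex sets $\Sigma(y):=\{x:F(y)(y-x)\in C\}$. At $\ell=1$, the identity $M(y)=\Sigma(y)$ for all $y$ means that $F$ and $-F$ are pseudomonotone. The next result is therefore a vector counterpart of the theorem of [2].

**Corollary 4.** Let $F$ be continuous on $X=\mathbb R^n$ and fulfil Condition 1. If $M(y)=\Sigma(y)$ for every $y$, then the conclusions of Theorem 1 hold, and each row of $A$ has a skew-symmetric Jacobian.

**Proof.** Theorem 1 applies, since $\Sigma(y)$ is convex. Let $p\in G$ and $d\in\ker A(p)$. For small $t\neq0$ we have $p+td\in G\cap\Sigma(p)=G\cap M(p)$, whence $-t^2A'[d]d\in C$. As $C$ is pointed, $A'[d]d=0$. It remains to apply Lemma 5 to $A'[h]k+A'[k]h$. $\square$

## 6. SOME REMARKS ON THE ASSUMPTIONS

The first example shows that, for every $\ell$, the rank $3\ell$ in Condition 1 cannot be lowered.

**Example 2.** In polar coordinates on $\mathbb R^2$, let
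$$f_0:=\tfrac12r^2(1+\varepsilon\cos4\varphi),\qquad F_0:=\nabla f_0.$$
For small $\varepsilon>0$, $f_0$ is strongly convex. With $e:=(\cos\varphi,\sin\varphi)$, the Minty sets of $F_0$ for the cone $\mathbb R_+$ are
$$M_{F_0}(y)=\{0\}\cup\{re:0<r\le s(\varphi)\},\qquad s(\varphi):=\frac{\langle F_0(e),y\rangle}{\langle F_0(e),e\rangle}.$$
By homogeneity, it is enough to consider $y=(\cos\varphi_0,\sin\varphi_0)$. We have $s(\varphi+\pi)=-s(\varphi)$. As $\varepsilon\to0$, $s$ tends to $\cos(\varphi-\varphi_0)$ together with two derivatives, uniformly in $\varphi_0$. Hence, for small $\varepsilon$, $s$ is positive exactly on an open half circle, where
$$(1/s)''+1/s=(s^2+2s'^2-ss'')/s^3>0.$$
Thus $r/s(\varphi)$ is convex on an open halfplane. The set $M_{F_0}(y)$ is the closure of one of its lower level sets, and so is convex.

No affine map $A_0\not\equiv0$ is parallel to $F_0$ on an open set. Otherwise, by analyticity, it would be parallel to $F_0$ on $\mathbb R^2\setminus\{0\}$. Now, $F_0(x)$ is parallel to $x$ exactly on the four lines $\sin4\varphi=0$. The polynomial $\det(A_0(x),x)$, of degree at most $2$, would vanish on these lines, and hence identically. Outside the lines, $A_0(x)$ would then be parallel to both $x$ and $F_0(x)$, and so would be zero.

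Finally, take $C=\mathbb R^\ell_+$, $X=(\mathbb R^3)^{\ell-1}\times\mathbb R^2$ and $F=f'$, where
$$f(x^1,\dots,x^\ell):=(\|x^1\|^2,\dots,\|x^{\ell-1}\|^2,f_0(x^\ell)).$$
The Minty sets are products of convex sets. Near any point with nonzero blocks, $F$ has rank $\ell$, and three suitable values have together rank $3\ell-1$. Yet (4.1), with $T$ continuous, holds on no open set, since it would make the last row of $F$ locally proportional to a row of $A$.

By Corollary 2, at $\ell=1$ and $n\ge3$ a continuous strongly monotone operator on $\mathbb R^n$, being onto, needs no further rank assumption. This is no longer true with two criteria, however large $n$ may be.

**Example 3.** Take $\ell=2$, $C=\mathbb R^2_+$ and $X=\mathbb R^n$ with $n\ge3$. Let the rows of $F(x)$ be
$$x\pm r(x)e_n,\qquad r(x):=\tfrac12\sqrt{1+\|x\|^2},$$
where $e_n$ is the last unit vector. Since $\|\nabla r\|\le\frac12$, $F$ is strongly monotone. We have $M(y)=\{x:g(x)\le0\}$, where
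$$g(x):=\langle x,x-y\rangle+r(x)\,|x_n-y_n|.$$
Since $r$ is convex, on each side of the hyperplane $x_n=y_n$ the Hessian of $g$ is at least $(2-2\|\nabla r\|)I$. Along a line crossing the hyperplane, the slope of $g$ jumps upwards. Hence $g$ is convex, and (2.5) holds.

Suppose that the first row were equal to $\rho A_1$ on an open set, with $A_1$ affine. Its first two components would give $x_1A_{12}=x_2A_{11}$, so that $A_{11}$ would be a constant multiple of $x_1$. Then $\rho$ would be constant and $r$ affine on an open set, which is false. Thus the conclusion of Theorem 1 fails. Here any three values of $F$ have together rank at most $4$.

For a general $X$, the requirement on the segment $[a,b]$ cannot be dropped either.

**Example 4.** Take $\ell=1$ and $C=\mathbb R_+$, and let $X$ be the open unit ball of $\mathbb R^3$. Let the $j$-th component of $F(x)$ be $\max\{x_j-\frac34,0\}$. The three caps $x_j>\frac34$ are disjoint, and hence
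$$M(y)=\{x\in X:x_j\le\max\{\tfrac34,y_j\},\ j=1,2,3\},$$
which is convex. Three points taken in different caps are independent. However, $F$ vanishes on an open set, and Theorem 1(i) fails.

**Remark 2.** It is essential that $y$ range over an unbounded set. Take $\ell=1$, $C=\mathbb R_+$ and $F(x)=x+\varepsilon H(x)$, with $H$ smooth on $\mathbb R^n$. When $x$ and $y$ stay in a fixed ball, the Hessian of $x\mapsto\langle F(x),y-x\rangle$ is $-2I+O(\varepsilon)$. Hence, on one given bounded convex $K$, many nonlinear operators have convex regions $K\cap M(y)$, $y\in K$. Theorem 1 concerns the operators for which this happens on every convex $K$.

Examples 2 and 3 show that, without Condition 1, there are other operators with convex Minty sets. We have not classified them.
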